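# A Short Proof of the Ledyaev–Zhu Implicit Multifunction Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of the implicit multifunction theorem of Ledyaev and Zhu in its original setting: Banach spaces with Lipschitz $C^1$ bump functions, semicontinuous closed-valued multifunctions, and a coderivative condition imposed only at approximate projections. We obtain solvability, the metric estimate with the original constant, and the coderivative formula. The argument consists of two smooth minimizations. It needs no fuzzy sum rule, mean value inequality or subdifferential formula for marginal functions. The main device is an explicit substitute for a nonsmooth norm.

**Key Words.** Implicit multifunctions, coderivatives, approximate projections, bump functions, smooth variational principle.

**AMS (2020) subject classification:** 49J53, 49J52, 47J07.

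## 1 Introduction

This paper concerns the solution sets $G(p)$ of the inclusion

$$0\in F(x,p), \tag{1}$$

in which $x$ lies in a Banach space $X$, the parameter $p$ lies in a metric space $P$, and $F(x,p)$ is a closed subset of a Banach space $Y$. Ledyaev and Zhu [11, Theorem 3.6] assume that $X$ and $Y$ have smooth Lipschitz bump functions, that $F$ is suitably semicontinuous, and that its coderivatives in $x$ are bounded below by $\sigma>0$ at approximate projections of the origin. They conclude that (1) is solvable near a given solution, with

$$d(x,G(p))\le d(0,F(x,p))/\sigma .$$

When $P$ is also a Banach space with such a bump function, they compute the coderivative of $G$. Our purpose is to prove all of this from completeness, the Hahn–Banach theorem and ordinary differential calculus.

Estimates of this kind go back to Robinson [17]. Variational proofs appear in Ioffe [10], and coderivative criteria in Mordukhovich and Shao [13]. The proof in [11] rests on three results of subdifferential calculus: the multidirectional mean value inequality, a theorem on subgradients of marginal functions, and the fuzzy sum rule.

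Later authors treated variants and extensions by other routes. Ngai and Théra [14] and Ngai, Tron and Théra [15] work with error bounds. Huy and Yao [9] combine Ekeland's principle with a subgradient estimate for marginal functions; see also Nghia [16]. The most economical scheme known to us is the one laid out by Cuong and Kruger [6], in which Ekeland's principle is followed by a sum rule. For Fréchet coderivatives this is the fuzzy sum rule. By Fabian's theorem [8] that scheme reaches all Asplund spaces, which our proof does not. However, it leaves the main difficulty inside the sum rule, which is equivalent to the mean value inequality [18].

Our starting point is that subgradients of $f(x)=d(0,F(x,p))$ are easily converted into coderivatives when projections exist and the norm of $Y$ is smooth [11, Lemma 3.3]. That argument only needs a *lower* bound for the derivative of the norm, and a lower bound can be checked in a single direction. We therefore replace the norm by

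$$\theta(y)=|\ell(y)|+k\,\beta\big((y-\ell(y)e)/\varepsilon\big).$$

Here $e$ is the unit vector pointing to an approximate projection, $\ell$ is a functional with $\ell(e)=1$, and $1-\beta$ is a bump function. Off the kernel of $\ell$, the derivative of $\theta$ along $e$ is $\pm1$, however steep the second term may be. One minimization over the graph of $F(\cdot,p)$ then produces the required coderivative, and one chain of inequalities, (5) below, locates it at an approximate projection. This replaces both the marginal function theorem and the sum rule. The mean value inequality is replaced by one further minimization, with a fixed penalty.

We have not met this use of $\theta$ elsewhere. The other ingredients are adapted from known arguments, which are credited where they occur.

Section 2 contains the definitions and a short proof of the variational principle that we use. Section 3 proves the theorem.

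## 2 Notation and Preliminaries

Banach spaces are real, and products carry the maximum norm. We write $B_r(z)$ for a closed ball, $d(z,S)$ for the distance to a set, and $\operatorname{cone}S=\bigcup_{t>0}tS$. The infimum of the empty set is $+\infty$. As in [11], *smooth* means continuously Fréchet differentiable. Subscripts on smooth functions of two variables denote partial derivatives.

**Definition 2.1** The *Fréchet subdifferential* $\partial_Ff(z)$ of a function finite at $z$ consists of the derivatives $g'(z)$ of smooth functions $g$ for which $f-g$ has a local minimum at $z$. The *normal cone* $N(z,S)$ at $z\in S$ consists of the derivatives $g'(z)$ of smooth functions whose restriction to $S$ has a local maximum at $z$. The *coderivative* of a multifunction $F$ is

$$D^*F(x;y)(y^*)=\{x^*:(x^*,-y^*)\in N((x,y),\operatorname{Graph}F)\}.$$

We say that $Z$ *has a smooth bump* if it carries a smooth Lipschitz function $b$ with nonempty bounded support. A product of two such spaces has one too: multiply the two functions. After translating and rescaling, $b(0)=1$ and $b(z)=0$ for $\|z\|\ge1$. Compose $b$ with a smooth function $\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$. This gives a smooth Lipschitz function

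$$\beta:Z\to[0,1],\qquad \beta=0\ \text{ near }0,\qquad \beta(z)=1\ \text{ for }\|z\|\ge1 .$$

We use the letter $\beta$ in every such space. In these spaces the functions $g$ of Definition 2.1 need only be smooth near $z$, since they can be multiplied by $1-\beta((\cdot-z)/\delta)$.

A multifunction $F$ is *upper semicontinuous* at $x$ if each open set containing $F(x)$ contains $F(x')$ for all $x'$ near $x$. It is *lower semicontinuous* at $x$ if each open set meeting $F(x)$ meets $F(x')$ for all $x'$ near $x$.

Suppose that $F$ is closed-valued and upper semicontinuous on a closed set. Given $x$ and $\delta>0$, the set $\{y:d(y,F(x))<\delta\}$ contains $F(x')$ for $x'$ near $x$. Hence $(x,y)\mapsto d(y,F(x))$ is lower semicontinuous. In particular, $d(0,F(\cdot))$ is lower semicontinuous and $\operatorname{Graph}F$ is closed.

A function has a *strong minimum* at $\hat z$ if it attains a finite minimum there and every minimizing sequence converges to $\hat z$. The next result is due to Deville, Godefroy and Zizler [7]. We include a proof by iteration, in the manner of Borwein and Preiss [2]; compare Loewen and Wang [12].

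**Theorem 2.2** (Smooth Variational Principle) *Let $S$ be a closed subset of a Banach space $Z$ with a smooth bump. Let $\Phi:S\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous with finite infimum, and let $\varepsilon>0$. Then there is a smooth $h:Z\to[0,\varepsilon]$, with $\|h'\|\le\varepsilon$ everywhere, such that $\Phi+h$ has a strong minimum at some $\hat z\in S$. In particular, $\Phi(\hat z)\le\inf_S\Phi+\varepsilon$.*

**Proof.** Let $L$ be a Lipschitz constant of $\beta$. Put $c_n=4^{-n}\varepsilon/(1+L)$ and $\Phi_1=\Phi$. Given $\Phi_n$, let $m_n=\inf_S\Phi_n$, choose $z_n\in S$ with $\Phi_n(z_n)<m_n+c_n/3$, and set

$$h_n(z)=c_n\beta(2^n(z-z_n)),\qquad \Phi_{n+1}=\Phi_n+h_n .$$

The series $h=\sum_{n\ge1}h_n$ and the series of derivatives converge uniformly, so $h$ is smooth and obeys the stated bounds. Since $h_n(z_n)=0$ and $\sum_{j>n}c_j=c_n/3$,

$$(\Phi+h)(z_n)<m_n+\tfrac23c_n,\qquad\text{while}\qquad \Phi+h\ge m_n+c_n\ \text{ on }S\setminus B_{2^{-n}}(z_n).$$

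Thus, for each $n$, every minimizing sequence of $\Phi+h$ eventually stays in $B_{2^{-n}}(z_n)$. All such sequences are therefore Cauchy and have the same limit $\hat z\in S$. By lower semicontinuity, $\hat z$ is a minimizer. ■

## 3 The Implicit Multifunction Theorem

We begin with a scalar statement. It is a form of the decrease principle [5], with the additional conclusion that the minimum is strong. The doubling of the variable is borrowed from proofs of sum rules [1, 3]. Here one fixed penalty suffices and no limit is taken.

**Lemma 3.1** *Let $X$ be a Banach space with a smooth bump, let $\sigma,R>0$, and let $f:B_R(a)\to[0,+\infty]$ be lower semicontinuous with $f(a)<\sigma R$. Then there are $\hat x\in\operatorname{int}B_R(a)$ and a bounded smooth $g:X\to\mathbb R$ such that $f-g$ has a strong minimum, equal to $0$, at $\hat x$, and $\|g'(\hat x)\|<\sigma$.*

**Proof.** Choose $\tau$ with $f(a)/R<\tau<\sigma$, and then $\varepsilon\in(0,1)$ with

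$$\tau+2\varepsilon<\sigma,\qquad \varepsilon+(f(a)+\varepsilon)/\tau<R .$$

Put $c(x)=(f(a)+1)\beta(x/\varepsilon)$. Apply Theorem 2.2 on $B_R(a)\times X$ to

$$\Phi(x,u)=f(x)+\tau\|u-a\|+c(x-u).$$

We obtain $h$ and $(\hat x,\hat u)$ with $\Phi(\hat x,\hat u)\le\Phi(a,a)+\varepsilon=f(a)+\varepsilon$. The three terms of $\Phi$ are nonnegative, so each obeys this bound. Hence $\|\hat u-a\|\le(f(a)+\varepsilon)/\tau$ and $\|\hat x-\hat u\|<\varepsilon$, which gives $\|\hat x-a\|<R$.

Fixing $u=\hat u$ shows that $f-g$ has a strong minimum at $\hat x$, where

$$g(x)=C-c(x-\hat u)-h(x,\hat u).$$

Choose the constant $C$ to make this minimum $0$.

Fixing $x=\hat x$ shows that the smooth function $u\mapsto c(\hat x-u)+h(\hat x,u)$, added to a $\tau$-Lipschitz function, is minimal at $\hat u$. Its derivative there consequently has norm at most $\tau$. Therefore $\|c'(\hat x-\hat u)\|\le\tau+\varepsilon$, and $\|g'(\hat x)\|\le\tau+2\varepsilon<\sigma$. ■

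Next comes the substitute for the norm of $Y$.

**Lemma 3.2** *Let $Y$ be a Banach space with a smooth bump, let $y_0\in Y\setminus\{0\}$, and let $\varepsilon,k>0$. There is a continuous $\theta:Y\to[0,\infty)$ with $\theta(y_0)=\|y_0\|$ such that, whenever $\theta(y)<k$:*

(a) *$\|y\|<\theta(y)+\varepsilon$;*

(b) *if also $\|y\|\ge\varepsilon$, then $\theta$ is smooth near $y$ and $\|\theta'(y)\|\ge1$.*

**Proof.** Let $e=y_0/\|y_0\|$, choose $\ell\in Y^*$ with $\ell(e)=1$, and define

$$\theta(y)=|\ell(y)|+k\,\beta\big((y-\ell(y)e)/\varepsilon\big). \tag{2}$$

Clearly $\theta(y_0)=\|y_0\|$. If $\theta(y)<k$, then $\|y-\ell(y)e\|<\varepsilon$, so $\|y\|<|\ell(y)|+\varepsilon$. This proves (a). If also $\|y\|\ge\varepsilon$, the same inequality gives $\ell(y)\ne0$, so $\theta$ is smooth near $y$. The second term of (2) is constant on lines parallel to $e$. Hence $\langle\theta'(y),e\rangle=\pm1$. ■

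To express the coderivative conditions, write

$$\operatorname{pr}_\eta(0,S)=\{y\in S:\|y\|\le d(0,S)+\eta\},\qquad \eta\ge0 .$$

For a multifunction $F$ defined near $x$, set

$$\kappa(F,x)=\lim_{\eta\downarrow0}\,\inf\big\{\|x^*\|: x^*\in D^*F(x';y')(y^*),\ \|y^*\|=1,\ x'\in B_\eta(x),\ y'\in\operatorname{pr}_\eta(0,F(x'))\big\}, \tag{3}$$

$$\kappa_0(F,x)=\inf\big\{\|x^*\|: x^*\in D^*F(x;y)(y^*),\ \|y^*\|=1,\ y\in\operatorname{pr}_0(0,F(x))\big\}. \tag{4}$$

The limit in (3) exists in $[0,+\infty]$ by monotonicity. The two lemmas now give solvability without a parameter.

**Proposition 3.3** *Let $X$ and $Y$ be Banach spaces with smooth bumps and let $\sigma,R>0$. Let $F:B_R(a)\to2^Y$ be closed-valued and upper semicontinuous, with $d(0,F(a))<\sigma R$. Suppose that $\kappa(F,x)\ge\sigma$ whenever $\|x-a\|<R$ and $0\notin F(x)$. Then $0\in F(\hat x)$ for some $\hat x$ with $\|\hat x-a\|<R$.*

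*The same holds with $\kappa_0$ in place of $\kappa$ if the norm of $Y$ is smooth away from $0$ and each nonempty value of $F$ has a point nearest to $0$.*

**Proof.** Let $f=d(0,F(\cdot))$, and take $\hat x$ and $g$ from Lemma 3.1. Suppose that $0\notin F(\hat x)$, so that $g(\hat x)=f(\hat x)>0$.

For $\varepsilon\in(0,1)$ choose $y_0\in F(\hat x)$ with $\|y_0\|<g(\hat x)+\varepsilon$. Take $\theta$ from Lemma 3.2 with $k=\sup g+2$. Apply Theorem 2.2 to $\theta(y)-g(x)$ on $\operatorname{Graph}F$. We obtain $h$ and a point $(x_\varepsilon,y_\varepsilon)$ of the graph with

$$\theta(y_\varepsilon)-g(x_\varepsilon)\le\theta(y_0)-g(\hat x)+\varepsilon<2\varepsilon .$$

In particular $\theta(y_\varepsilon)<k$, so Lemma 3.2(a) gives

$$g(x_\varepsilon)\le f(x_\varepsilon)\le\|y_\varepsilon\|<g(x_\varepsilon)+3\varepsilon . \tag{5}$$

By (5), $y_\varepsilon\in\operatorname{pr}_{3\varepsilon}(0,F(x_\varepsilon))$, and $(f-g)(x_\varepsilon)\to0$ as $\varepsilon\downarrow0$. The minimum of $f-g$ is strong, so $x_\varepsilon\to\hat x$. Then (5) also gives $\|y_\varepsilon\|\to g(\hat x)>0$. Thus Lemma 3.2(b) applies at $y_\varepsilon$ for small $\varepsilon$.

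The function $g(x)-\theta(y)-h(x,y)$ attains its maximum over the graph at $(x_\varepsilon,y_\varepsilon)$. By Definition 2.1, $x^*\in D^*F(x_\varepsilon;y_\varepsilon)(y^*)$, where

$$x^*=g'(x_\varepsilon)-h_x(x_\varepsilon,y_\varepsilon),\qquad y^*=\theta'(y_\varepsilon)+h_y(x_\varepsilon,y_\varepsilon).$$

Dividing both functionals by $\|y^*\|\ge1-\varepsilon$, we reach the contradiction

$$\kappa(F,\hat x)\le\lim_{\varepsilon\downarrow0}\frac{\|g'(x_\varepsilon)\|+\varepsilon}{1-\varepsilon}=\|g'(\hat x)\|<\sigma .$$

For the second assertion we use the norm itself, as in [11, Lemma 3.3]. Take $\hat y\in\operatorname{pr}_0(0,F(\hat x))$. The function $g(x)-\|y\|$ attains its maximum $0$ over the graph at $(\hat x,\hat y)$. Hence $g'(\hat x)\in D^*F(\hat x;\hat y)(y^*)$, where the unit functional $y^*$ is the derivative of the norm at $\hat y\ne0$. So $\kappa_0(F,\hat x)<\sigma$, again a contradiction. ■

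We can now prove the theorem of Ledyaev and Zhu.

**Theorem 3.4** (Implicit Multifunction Theorem) *Let $X$ and $Y$ be Banach spaces with smooth bumps, $P$ a metric space, and $U\subset X\times P$ an open set. Let $F:U\to2^Y$ be closed-valued, and put $G(p)=\{x:(x,p)\in U,\ 0\in F(x,p)\}$. Assume that:*

(i) *$0\in F(\bar x,\bar p)$ for some $(\bar x,\bar p)\in U$;*

(ii) *$F(\bar x,\cdot)$ is lower semicontinuous at $\bar p$;*

(iii) *$F(\cdot,p)$ is upper semicontinuous for each $p$ near $\bar p$;*

(iv) *for some $\sigma>0$, $\kappa(F(\cdot,p),x)\ge\sigma$ at every $(x,p)\in U$ with $0\notin F(x,p)$.*

*Write $f(x,p)=d(0,F(x,p))$. Then there are open neighborhoods $W$ of $\bar x$ and $V$ of $\bar p$ such that:*

(a) *$W\cap G(p)\ne\emptyset$ for all $p\in V$;*

(b) *$d(x,G(p))\le f(x,p)/\sigma$ for all $(x,p)\in W\times V$;*

(c) *if $P$ is a Banach space with a smooth bump, then for all $p\in V$, $x\in W\cap G(p)$ and $x^*\in X^*$,*

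$$D^*G(p;x)(x^*)=\{p^*:(-x^*,p^*)\in\operatorname{cone}\partial_Ff(x,p)\}.$$

*If the norm of $Y$ is smooth away from $0$ and each nonempty value of $F$ has a point nearest to $0$, then $\kappa$ may be replaced by $\kappa_0$ in* (iv).

**Proof.** Choose $r>0$ and an open neighborhood $V$ of $\bar p$ such that $B_{3r}(\bar x)\times V\subset U$ and (iii) holds for $p\in V$. By (i) and (ii), we may shrink $V$ so that $f(\bar x,p)<\sigma r$ on $V$. Let $W=\operatorname{int}B_r(\bar x)$. The rest of the argument is the same for both versions of (iv).

(a) Apply Proposition 3.3 to $F(\cdot,p)$ on $B_r(\bar x)$.

(b) Let $R=d(x,G(p))$. By (a), $R<2r$, so $B_R(x)\subset B_{3r}(\bar x)$. If $f(x,p)<\sigma R$, then Proposition 3.3 on $B_R(x)$ gives a point of $G(p)$ at distance less than $R$ from $x$. This is impossible.

(c) As in [11], this is an exact penalization argument in the sense of Clarke [4]. Let $\Gamma=\{f=0\}$, which is the graph of $G$ with its coordinates exchanged. We must show that

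$$N((x,p),\Gamma)=\operatorname{cone}\partial_Ff(x,p).$$

If $f-g$ has a local minimum at $(x,p)$, then $g|_\Gamma$ has a local maximum there. This gives the inclusion $\supset$.

Conversely, let $g$ be smooth and let $g|_\Gamma$ have a local maximum at $(x,p)$. We may assume $g(x,p)=0$. Choose $\delta,L>0$ such that the ball $Q=B_{2\delta}(x,p)$ lies in $W\times V$, $g$ is $L$-Lipschitz on $Q$, and $g\le0$ on $Q\cap\Gamma$. For $(x',p')\in B_\delta(x,p)$ and $x''\in G(p')$ we have

$$g(x',p')\le L\|x'-x''\| .$$

Indeed, if $\|x'-x''\|\le\delta$, this follows from $(x'',p')\in Q\cap\Gamma$. Otherwise it follows from $g(x',p')\le L\delta$. Taking the infimum over $x''$ and using (b), we get $g\le(L/\sigma)f$ on $B_\delta(x,p)$, with equality at $(x,p)$. Thus $g'(x,p)\in(L/\sigma)\,\partial_Ff(x,p)$. ■

**Remark 3.5** The last assertion of Theorem 3.4 is the variant (iv′) of [11, Theorem 3.6]. It is stated there for locally compact-valued $F$ and a space $Y$ with a smooth norm. The proof of [11, Lemma 3.3] takes these assumptions to provide nearest points and the smoothness of the norm in which distances are measured. We have assumed exactly these two properties.

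Neither can be dropped. Let $X=P=\mathbb R$, $(\bar x,\bar p)=(0,0)$ and $F(x,p)=|p|K$, where $K$ is nonempty and closed and $0\notin K$. Then (i)–(iii) hold, but $G(p)=\emptyset$ for $p\ne0$. Nevertheless $\kappa_0=+\infty$ for $p\neq0$ in each of the following cases.

- $K=\{(1+1/n)e_n:n\ge1\}\subset\ell_2$. This set has no point nearest to $0$.
- $K\subset(\mathbb R^2,\|\cdot\|_1)$ is the union of the segments from $(1,0)$ to $(2,0)$, $(0,2)$ and $(0,-2)$. Its only nearest point is $(1,0)$, where its normal cone is $\{0\}$.

**Remark 3.6** The limit in (3) is not assumed to be uniform in $x$. The natural way to run the scheme of [6] under (iv) therefore has three stages. Ekeland's principle is used once to fix $x$, and again on the graph to reach an approximate projection. The fuzzy sum rule is then invoked, and its proof requires a further variational principle and a penalization argument. The proof above has two stages, both instances of Theorem 2.2, and each normal vector in it is written down as the derivative of an explicit test function.
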